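\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Q}{\mathcal Q}
\title{Predictors with identified risk under spatial sampling with fixed inclusion probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We characterize the predictors of a Gaussian field whose risk is determined by the observation law and the conditional inclusion probabilities up to order $k$. For a Mat\'ern field of smoothness $\nu<1$ in dimension $d$, we find their optimal rate, which equals the kriging rate if and only if $k>1+2\nu/d$. For the exponential covariance on an interval, the rates at $k=1,2,3$ are $n^{-1/2}$, $n^{-1}\log n$ and $n^{-1}$. A finite order suffices for the kriging rate at every smoothness.
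\end{abstract}

\section{Introduction}
The accuracy of a spatial predictor can change when the choice of locations depends on the field \citep{diggle2010}. \citet{shirota2026} showed that this change can be undetectable. In his example, two mechanisms have the same conditional site inclusion probabilities and produce identically distributed data, but they rank two predictors in opposite order. We ask for which predictors such information does determine the risk, and how accurate those predictors can be.

Suppose that inclusion probabilities are correct, conditionally on the field, for all sets of at most $k$ sites. We show that the risk is determined exactly when each prediction at an unsampled site is a sum of terms that involve at most $k$ sampled sites. This restriction has a cost. For a Mat\'ern field with $\nu<1$ and a sample of size $n$, kriging has risk of order $n^{-\beta}$, where $\beta=2\nu/d$. The best identified risk is of order $n^{-k\beta/(1+\beta)}$ if $k<1+\beta$, of order $n^{-\beta}\log n$ if $k=1+\beta$, and of order $n^{-\beta}$ otherwise. Site inclusions alone therefore always lose a power of $n$. For the exponential covariance, pair inclusions remove the loss in the plane. On the line they leave a logarithm, whose constant we compute, and triple inclusions remove it.

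That inclusion probabilities determine the expectation of a sum over the sample is the principle of \citet{horvitz1952}. Our characterization is a converse for prediction risk, and its proof uses the derivative perturbations of \citet{shirota2026}. The closest rate results concern multilevel approximation from random points \citep{wasilkowski2007,lifshits2015,krieg2019}. Their $k$-step algorithms are sums of order $k$ and apply to general function spaces. Optimizing the error recursion in Lemma 1 of \citet{krieg2019} gives the squared-error exponent $\beta[1-\{\beta/(1+\beta)\}^k]$, so these methods need a growing number of steps to reach $n^{-\beta}$. For the exponential covariance on the line, the recursion gives $n^{-3/4}$ and $n^{-7/8}$ at $k=2,3$. We improve these rates by using local polynomial structure, show that a bounded order always suffices, and give lower bounds for all identified predictors. The construction expands inverse Gram matrices into polynomials, as in the theory of higher-order influence functions \citep{robins2008}. It also clears denominators by determinants, as in volume sampling \citep{derezinski2018}.

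\section{Sampling mechanisms and risk}
Let $X\sim N(0,K)$, with $K$ positive definite, be the values of a field at sites $v_1,\dots,v_N$. The target $T$ is square integrable in a separable Hilbert space and satisfies $\E[T\mid X]=\sum_jX_jH_j$ for fixed elements $H_j$. Gaussian regression gives this form when $T$ is the whole field. The measurements are $Y_i=X_i+\epsilon_i$, where the errors are independent $N(0,\tau^2)$ variables, independent of $(T,X)$, and $\tau\geq0$. A mechanism $q$ selects $R=r\subset\{1,\dots,N\}$ with probability $q_r(X)$, independently of $(T,\epsilon)$ given $X$. The data are $(R,Y_R)$. Write $R_i=1\{i\in R\}$ and $R_A=\prod_{i\in A}R_i$.

The baseline $q^0$ ignores $X$ and is one of two designs. \emph{Independent sampling} includes each site independently with probability $p=n/N\in(0,1)$. \emph{Simple random sampling} chooses $n$ sites uniformly; in that case we assume $k\leq\min(n,N-n-2)$. Only patterns $r$ with $q^0_r>0$ are considered. For $k\geq1$, let $\Q_k$ consist of the mechanisms with
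\begin{equation}\label{eq:class}
 \E_q[R_A\mid X]=\E_0R_A\quad(|A|\leq k),\qquad
 P_q(R=r,Y_r\in dy)=q^0_r\,P(Y_r\in dy).
\end{equation}
A quantity is \emph{$k$-identified} if it is constant on $\Q_k$.

A predictor is a family $a=(a_r)$ of square-integrable functions $a_r(Y_r)$, and $\Risk_q(a)=\E_q\|T-a_R\|^2$. Put $L_q(a)=\sum_j\E_q[X_j\ip{H_j}{a_R}]$. Functions of the data have the same expectation throughout $\Q_k$. Hence, for predictors $a,b$ and real $w$,
\begin{align}
 \Risk_q(b)&=\E\|T\|^2+\E_0\|b_R\|^2-2L_q(b),\label{eq:risk}\\
 \Risk_q(a+wb)-\Risk_q(a)&=w^2\E_0\|b_R\|^2-2w\{L_q(b)-\E_0\ip{a_R}{b_R}\}.\label{eq:contrast}
\end{align}

\section{Identified comparisons and sums over the sample}
Say that $b$ has \emph{order $k$} if there are square-integrable functions $g_{j,A}(Y_A)$, not depending on $r$, such that almost surely
\begin{equation}\label{eq:order}
 \ip{H_j}{b_r(Y_r)}=\sum_{A\subset r,\ |A|\leq k}g_{j,A}(Y_A)\qquad\text{whenever }j\notin r.
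\end{equation}

\begin{theorem}\label{thm:char}
For any predictors $a$ and $b$, the following are equivalent:
\textup{(i)} $\Risk_q(a+b)-\Risk_q(a)$ is $k$-identified;
\textup{(ii)} $\Risk_q(b)$ is $k$-identified;
\textup{(iii)} $b$ has order $k$.
If they fail, then for some $w$ two positive mechanisms in $\Q_k$ rank $a$ and $a+wb$ in opposite strict order.
\end{theorem}
\begin{proof}
By \eqref{eq:risk} and \eqref{eq:contrast}, each of (i) and (ii) says that $L_q(b)$ is constant. Write $D_j(r,y)=\ip{H_j}{b_r(y_r)}$.

Assume (iii), and put $W_j=\sum_{A\not\ni j,\,|A|\leq k}R_Ag_{j,A}(Y_A)$. Then
\[
 X_jD_j(R,Y)=X_jW_j+R_jX_j\{D_j(R,Y)-W_j\}.
\]
The inclusion constraints fix the expectation of the first term. The second is a function of $(R,X_R,\epsilon_R)$. Gaussian convolution is injective, so \eqref{eq:class} fixes the law of $(R,X_R)$, and $\epsilon$ is independent of $(R,X)$. Thus $L_q(b)$ is constant.

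Conversely, assume that $L_q(b)$ is constant and fix $j$. Let $u$ be a vector supported on the patterns $r\not\ni j$, with $\sum_{r\supset A}u_r=0$ for $|A|\leq k$. Take $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=1$, take $\chi\in C_c^\infty(\mathbb R^{N-1})$, and set
\begin{equation}\label{eq:perturb}
 q_r(x)=q^0_r+t\,u_r\,\psi'(x_j)\chi(x_{-j})/\phi_K(x),
\end{equation}
where $\phi_K$ is the density of $X$. For small $t$ this is a positive mechanism with the baseline inclusion probabilities. The perturbation has conditional mean zero given $X_{-j}$ and affects only patterns that omit $j$. Therefore $q\in\Q_k$. Since $\int\psi'=0$ and $\int x\psi'(x)\,dx=-1$,
\[
 L_q(b)-L_0(b)=-t\int\chi(x_{-j})\sum_ru_r\,\E D_j(r,x+\epsilon)\,dx_{-j}.
\]
This vanishes for every $\chi$, so $\sum_ru_r\E D_j(r,x+\epsilon)=0$ almost everywhere. If $\tau>0$, the density of $x+\epsilon$ is bounded by a multiple of the density of $Y$, and completeness of the normal location family applies. In either case $\sum_ru_rD_j(r,y)=0$ almost everywhere. Letting $u$ run through a basis gives
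\[
 D_j(r,y)=\sum_{A\in\mathcal A}1\{A\subset r\}\,g_A(y),\qquad r\not\ni j.
\]
Here $\mathcal A$ consists of the sets $A\not\ni j$ with $|A|\leq k$ under independent sampling. Under simple random sampling we use only those with $|A|=k$, which span the same functions of $r$.

It remains to show that $g_A$ depends only on $y_A$. For any $i$, the functions $1\{A\subset r\}$ with $i\notin A\in\mathcal A$ are linearly independent on the patterns that omit $i$ and $j$. This is immediate for independent sampling. For simple random sampling it follows from \citet{gottlieb1966}: the inclusion matrix of $k$-subsets in $n$-subsets of an $M$-set has rank $\binom Mk$ if $k\leq\min(n,M-n)$. Thus, for every $i\notin A$, the function $g_A$ is a linear combination of the $D_j(r,y)$ with $i\notin r$. It is therefore square integrable and does not depend on $y_i$. This proves (iii).

If (iii) fails, some mechanism \eqref{eq:perturb} has $L_q(b)\neq L_0(b)$. Choose $w\neq0$ so that $w\E_0\|b_R\|^2/2$ lies strictly between the two values of the braces in \eqref{eq:contrast}. The two risk differences then have opposite signs.
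\end{proof}

\noindent\textit{Remark.} Sufficiency does not use $k\leq N-n-2$, but necessity can fail without it. Consider two of four sites, as in \citet{shirota2026}, with $k=1$, $T=X$ and $\tau=0$. When $r\subset\{1,2,3\}$, predict the remaining site of this triple by $\prod_{i\in r}X_i$, and set all other predictions to zero. This rule does not have order one. Its risk is identified because $\sum_jX_jb_{R,j}=(1-R_4)X_1X_2X_3$.

\section{The best identified risk and the kriging rate}
Now let $X_i=Z(v_i)$, where the sites form the grid $\{1/L,\dots,1\}^d$ and $N=L^d$. The field $Z$ is centered, stationary and Gaussian, with covariance $(2\pi)^{-d}\int e^{\mathrm i\omega\cdot x}S(\omega)\,d\omega$ and
\[
 S(\omega)\asymp(1+|\omega|^2)^{-\nu-d/2},\qquad\nu>0.
\]
Take $\tau=0$ and $T=X$, with $\|x\|^2=N^{-1}\sum_ix_i^2$. Condition \eqref{eq:order} then concerns the predicted value at each unsampled site. Let $\rho_k$ be the infimum of the risk over predictors whose risk is $k$-identified, and put
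\[
 \beta=2\nu/d,\qquad s=\binom{\lfloor\nu\rfloor+d}{d},\qquad \bar s=\min(k,s).
\]
Constants below depend only on $S,\nu,d,k$ and fixed auxiliary functions. All bounds hold for large $n$, uniformly in $N\geq2n$.

\begin{theorem}\label{thm:rate}
Under either baseline design, if $\nu<1$ or $k=1$, then
\begin{equation}\label{eq:rates}
 \rho_k\asymp
 \begin{cases}
 n^{-k\beta/(1+\beta)},&k<1+\beta,\\
 n^{-\beta}\log n,&k=1+\beta,\\
 n^{-\beta},&k>1+\beta.
 \end{cases}
\end{equation}
The lower bounds in \eqref{eq:rates} hold for all $\nu$ and $k$, and $\rho_k\asymp n^{-\beta}$ whenever $k>s+\beta$. For $d=1$ and covariance $\sigma^2e^{-\lambda|x|}$, under independent sampling with $n\to\infty$ and $n/N\to0$,
\begin{equation}\label{eq:constant}
 \rho_2\sim\frac{\sigma^2\lambda}{\pi}\,\frac{\log n}{n}.
\end{equation}
\end{theorem}

The proof rests on a variational lower bound and an explicit predictor. Both are stated for independent sampling, and the supplement transfers their consequences to samples of fixed size.

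For $g\in\mathbb R^N$ put $\|g\|_K^2=g^\top K^{-1}g=\sup_c(c^\top g)^2/\Var(c^\top X)$. If $g$ is the restriction of a Schwartz function, Fourier inversion and Cauchy--Schwarz give
\begin{equation}\label{eq:norm}
 \|g\|_K^2\leq\|g\|_S^2:=(2\pi)^{-d}\int|\hat g|^2/S.
\end{equation}
In particular, the constant vector $1$ has bounded norm. Let $\varphi$ be a symmetric function of $k$ points in $\mathbb R^d$. For $|A|\leq k$, let $\varphi_A(i)=\varphi(v_A,v_i,\dots,v_i)$, where $v_i$ is repeated $k-|A|$ times. Define the energy
\[
 \mathcal E(\varphi)=\sum_{l=0}^k\mathcal E_l(\varphi),\qquad
 \mathcal E_l(\varphi)=\Big(\frac p{1-p}\Big)^l\sum_{|A|=l}\|\varphi_A\|_K^2 .
\]

\begin{proposition}\label{prop:lower}
Let $a$ have order $k$, and let $e_j=\E_0[(X_j-a_{R,j})^2\mid j\notin R]$. Under independent sampling, every symmetric $\varphi$ satisfies
\[
 \varphi(v_j,\dots,v_j)^2\leq e_j\,\mathcal E(\varphi).
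\]
\end{proposition}
\begin{proof}
Condition on $j\notin R$; all sets and summation indices in this proof omit $j$. Write $a_{R,j}=\sum_AR_Ag_A(X_A)$. Project each $g_A(X_A)$ orthogonally onto the linear span of $X_1,\dots,X_N$. The result is linear in $X_A$, because the regression residual of $X$ on $X_A$ is independent of $X_A$. The projection fixes $X_j$, and $R$ is independent of $X$, so $e_j$ does not increase. We may thus assume that
\[
 a_{R,j}=\sum_i(1+\eta_i)X_i\sum_{A\not\ni i,\ |A|<k}w(i,A)\,\eta_A,
 \qquad\eta_i=R_i/p-1,\quad\eta_A=\prod_{i\in A}\eta_i.
\]
Set $w(i,A)=0$ for $|A|=k$. The error is $\sum_{|A|\leq k}\eta_AU_A(X)$, where
\[
 U_A(x)=1\{A=\emptyset\}x_j-\sum_{i\notin A}w(i,A)x_i-\sum_{i\in A}w(i,A\setminus\{i\})x_i.
\]
Orthogonality of the $\eta_A$ gives $e_j=\sum_A\{(1-p)/p\}^{|A|}\Var U_A(X)$. For $i\notin A$ and $|A|<k$, symmetry gives $\varphi_{A\cup\{i\}}(i)=\varphi_A(i)$. Every weight therefore cancels in the alternating sum
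\begin{equation}\label{eq:alternate}
 \sum_{|A|\leq k}(-1)^{|A|}U_A(\varphi_A)=\varphi(v_j,\dots,v_j).
\end{equation}
Now use $U_A(\varphi_A)^2\leq\|\varphi_A\|_K^2\Var U_A(X)$ and Cauchy--Schwarz.
\end{proof}

\begin{proposition}\label{prop:upper}
For each $j$ there is a statistic $F_j=\sum_{|A|\leq k}R_Ag_{j,A}(X_A)$ such that, under independent sampling,
\[
 \E_0(X_j-F_j)^2\leq Cn^{-\beta\min\{1,\,k/(\bar s+\beta)\}}.
\]
If $k=s+\beta$, the right side is multiplied by $(\log n)^2$.
\end{proposition}
\begin{proof}
Let $\Pi$ be the $s$-dimensional space of polynomials of degree at most $\lfloor\nu\rfloor$. On a cube of side $h\leq1$, take the Taylor polynomial $P\in\Pi$ of the part of $Z$ with frequencies $|\omega|\leq1/h$. At every point of the cube,
\[
 \E(Z-P)^2\leq C\int\min(1,|h\omega|^{2\lfloor\nu\rfloor+2})S(\omega)\,d\omega\leq Ch^{2\nu}.
\]
Consequently, if $c$ is supported in the cube and annihilates $\Pi$, then
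\begin{equation}\label{eq:local}
 \E(c^\top X)^2\leq Ch^{2\nu}\Big(\sum_i|c_i|\Big)^2.
\end{equation}

Choose cubic blocks of sites $B_0\supset\dots\supset B_J\ni j$. Each has a power of two, larger than $\nu$, as its number of sites per side, and this number is halved at every step. Put $m_l=p|B_l|$, so that the side length $h_l$ satisfies $h_l^{2\nu}=(m_l/n)^\beta$. Take $m_0\asymp n^{\beta/(\bar s+\beta)}$. If $k\leq s$, let $J=0$. Otherwise continue until $1\leq m_J\leq C$.

Let $\zeta_l(i)\in\mathbb R^s$ be an orthonormal basis of $\Pi$ for the uniform law on $B_l$, evaluated at $v_i$. These vectors are uniformly bounded. Indeed, after rescaling to the unit cube, the Gram matrices of the monomials are positive definite and converge to a positive definite limit as the grid is refined. Define
\[
 G_l=\frac1{m_l}\sum_{i\in B_l}R_i\zeta_l(i)\zeta_l(i)^\top,\qquad
 \mu_l(x)=\frac1{m_l}\sum_{i\in B_l}R_i\zeta_l(i)x_i .
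\]
Since $1\in\Pi$, we have $|R\cap B_l|/m_l\leq\|G_l\|$. Also $\E G_l=I$. For independent centered summands and $u\geq2$, the inequality of \citet{rosenthal1970} bounds the $u$th absolute moment of the sum by a constant times the sum of the $u$th absolute moments plus the variance to the power $u/2$. It gives
\begin{equation}\label{eq:gram}
 \E\|G_l-I\|^u\leq C_um_l^{-u/2}.
\end{equation}
When $\|G_l-I\|\leq1/2$, let $\hat X_l=\zeta_l(j)^\top G_l^{-1}\mu_l(X)$ be the least-squares fit at $v_j$. Otherwise put $\hat X_l=X_j$; this variable is used only in the analysis. By \eqref{eq:local},
\begin{equation}\label{eq:fit}
 \E[(\hat X_l-X_j)^2\mid R]\leq Ch_l^{2\nu}.
\end{equation}

We approximate $\hat X_0$ and the increments $\hat X_l-\hat X_{l-1}$ by sums of order $k$. First let
\[
 D_0=\zeta_0(j)^\top\sum_{t=0}^{k-1}(I-G_0)^t\mu_0(X).
\]
If $\|G_0-I\|\leq1/2$, then $\hat X_0-D_0=\zeta_0(j)^\top(I-G_0)^kG_0^{-1}\mu_0(X)$. If not, $D_0$ and $\hat X_0$ each have conditional second moment at most $C\|G_0-I\|^{2k}$. Hence $\E(\hat X_0-D_0)^2\leq Cm_0^{-k}$.

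For $l\geq1$, let
\[
 V_l=\mu_l\big(\det(G_{l-1})X-\zeta_{l-1}^\top\operatorname{adj}(G_{l-1})\mu_{l-1}(X)\big).
\]
This has degree at most $s+1$ in the indicators. For every $R$ it vanishes when $X$ is replaced by an element of $\Pi$, because $\operatorname{adj}(G)G=\det(G)I$. With $\delta=\|G_l-I\|+\|G_{l-1}-I\|$, inequality \eqref{eq:local} gives $\E[|V_l|^2\mid R]\leq Ch_l^{2\nu}(1+\delta)^{2s+2}$. If $\delta\leq1/2$, then
\[
 \hat X_l-\hat X_{l-1}=\zeta_l(j)^\top\{G_l^{-1}/\det G_{l-1}\}V_l,
\]
since the fit on $B_l$ reproduces the polynomial fitted on $B_{l-1}$. Let $\Gamma_l$ be the Taylor polynomial of degree $k-s-1$, at $(G_l,G_{l-1})=(I,I)$, of the expression in braces. Put $D_l=\zeta_l(j)^\top\Gamma_lV_l$. The conditional second moment of $\hat X_l-\hat X_{l-1}-D_l$ is at most $Ch_l^{2\nu}\delta^{2(k-s)}$ when $\delta\leq1/2$, by Taylor's theorem. When $\delta>1/2$ it is at most $Ch_l^{2\nu}\delta^{2k}$, by \eqref{eq:fit} and the bound on $V_l$. Thus \eqref{eq:gram} yields
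\[
 \E(\hat X_l-\hat X_{l-1}-D_l)^2\leq Cn^{-\beta}m_l^{\beta+s-k}.
\]

Set $F_j=\sum_{l=0}^JD_l$. Each of its monomials contains at most $k$ indicators, including that of the value $X_i$ which it multiplies. So $F_j$ has the required form. Telescoping gives
\[
 \{\E(X_j-F_j)^2\}^{1/2}\leq C\Big\{m_0^{-k/2}+(m_J/n)^{\beta/2}+n^{-\beta/2}\sum_{l=1}^Jm_l^{(\beta+s-k)/2}\Big\}.
\]
Note that $(m_0/n)^\beta\asymp m_0^{-\bar s}$. If $k<s+\beta$, every term is $O(m_0^{-k/2})$. If $k>s+\beta$, every term is $O(n^{-\beta/2})$. At equality, the sum has $O(\log n)$ terms equal to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We treat independent sampling here and simple random sampling in Section~\ref{sec:fixed}. By Theorem~\ref{thm:char}, the predictor $(F_j)$ has identified risk. Since $\bar s=1$ when $\nu<1$ or $k=1$, Proposition~\ref{prop:upper} gives all the upper rates except the middle case of \eqref{eq:rates}. For $\nu<1$ that case forces $d=1$, $\nu=1/2$ and $k=2$. Section~\ref{sec:critical} proves it, together with \eqref{eq:constant}.

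A predictor with identified risk has order $k$ and risk at least $(1-p)\min_je_j$. Fix $j$. Choose a real Schwartz function $f$ with $f(0)=1$ and $\hat f$ supported in $\{1<|\omega|<2\}$. For $n^{-1/d}\leq h\leq1$, put $f_h(x)=f((x-v_j)/h)$ and $m=nh^d$. Scaling gives
\[
 p\sum_if_h(v_i)^2\leq Cm,\qquad\|f_h^{\,l}\|_S^2\leq Ch^{-2\nu}=C(n/m)^\beta\quad(1\leq l\leq k).
\]
The tensor power $f_h^{\otimes k}$ therefore satisfies
\begin{equation}\label{eq:energy}
 \mathcal E_l\leq Cn^\beta m^{l-\beta}\quad(l<k),\qquad\mathcal E_k\leq Cm^k .
\end{equation}
With $m=1$, Proposition~\ref{prop:lower} gives $e_j\geq cn^{-\beta}$. With $m=m_*:=n^{\beta/(1+\beta)}$, it gives $e_j\geq cm_*^{-k}$.

If $k=1+\beta$, take $\varphi=\sum_{t=0}^{J-1}f_{h_t}^{\otimes k}$ with $h_t=2^tn^{-1/d}$, using all scales with $nh_t^d\leq m_*$. Then $\varphi(v_j,\dots,v_j)=J\asymp\log n$. The $f_{h_t}$ have disjoint Fourier supports and so are orthogonal for $\|\cdot\|_S$. Hence $\mathcal E_{k-1}(\varphi)\leq CJn^\beta$. For $l\neq k-1$, the triangle inequality for $\mathcal E_l^{1/2}$ and geometric summation of \eqref{eq:energy} give $\mathcal E_l(\varphi)\leq Cn^\beta$. Thus $e_j\geq cJn^{-\beta}$.
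\end{proof}

The baseline risk of kriging is itself of order $n^{-\beta}$. The upper bound follows from Theorem~\ref{thm:rate}. For the lower bound, the ball of radius $n^{-1/d}$ around a site contains no sampled site with probability bounded below. On that event, \eqref{eq:norm} applied to a bump in the ball gives error variance at least $cn^{-\beta}$.

For $\nu<1$ the predictor in Proposition~\ref{prop:upper} is simple. The $G_l$ are normalized counts and the $\mu_l$ are normalized sample totals. The increment is $G_{l-1}\mu_l-G_l\mu_{l-1}$ when $k=2$, and it is multiplied by $3-G_l-G_{l-1}$ when $k=3$.

The threshold also has a geometric meaning. For the exponential covariance on the line, the leading part of $\mathcal E_{k-1}$ is a multiple of the Dirichlet integral of $\varphi$ on $\mathbb R^k$. The rates $n^{-1/2}$, $n^{-1}\log n$ and $n^{-1}$ correspond to the linear, logarithmic and bounded growth of effective resistance in dimensions one, two and three, up to distance $m_*=n^{1/2}$.

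\section{Scope and open cases}
Theorem~\ref{thm:char} shows that the reversal found by \citet{shirota2026} is the typical situation. Unless two predictors differ by a sum of order $k$, some comparison along the line through them can be reversed. Theorem~\ref{thm:rate} measures the cost of avoiding this ambiguity. With site inclusions alone, the best identified risk is of order $n^{-2\nu/(2\nu+d)}$, the usual rate for noisy measurements, although the measurements here are exact. When $k\leq1+\beta$, no sequence of predictors has both identified risk and the kriging rate.

For $\nu\geq1$ and $k\geq2$, our bounds match only when $k>s+\beta$. The smallest order that attains the kriging rate then lies between $\lfloor\beta\rfloor+2$ and $\lfloor\beta\rfloor+s+1$, and we have not determined it. The rates concern loss over the candidate grid and exact measurements. All results concern point identification: an unidentified risk may still vary over only a short interval.

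\paragraph{Data and code availability.}
The results use no data or numerical computation.
\paragraph{Supplementary material.}
The supplement below proves the bounds at the critical order and the transfer to samples of fixed size.

\begingroup
\raggedright
\endgroup

\clearpage
\appendix
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{proposition}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theproposition}{S\arabic{proposition}}
\section*{Supplement}

\section{The critical order on the line}\label{sec:critical}
Let $d=1$, $\nu=1/2$ and $k=2$, with independent sampling. Put $\gamma=\sup_\omega\omega^2S(\omega)$, $h_0=1/n$ and $h_1=n^{-1/2}$. For the exponential covariance, $S(\omega)=\gamma/(\lambda^2+\omega^2)$ with $\gamma=2\sigma^2\lambda$. Translate coordinates so that the target site is $v_j=0$. The upper bound uses a planar flow and the lower bound uses its potential, as in the energy method for recurrence \citep{lyons1983}.

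\paragraph{Upper bound.}
If $\sum_ic_i=0$, Plancherel's identity for the step function of partial sums gives
\begin{equation}\label{eq:partial}
 \Var(c^\top X)\leq\frac\gamma N\sum_i(c_1+\dots+c_i)^2.
\end{equation}
In particular, $\Var(X_i-X_l)\leq\gamma|v_i-v_l|$. At sites within $2h_1$ of an endpoint, use Proposition~\ref{prop:upper} with $k=1$. These sites form a fraction $O(n^{-1/2})$ and have error $O(n^{-1/2})$, so they contribute $O(1/n)$. Consider any other site.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For $z\in\mathbb R^2$, define
\[
 E(z)=\{\chi(|z|/h_0)-\chi(|z|/h_1)\}\frac z{2\pi|z|^2},\qquad
 \theta_t(z)=\frac{\chi'(|z|/h_t)}{2\pi h_t|z|}\quad(t=0,1).
\]
Each $\theta_t$ is a probability density, supported in $\{|z|\leq h_t\}$ and bounded by $Ch_t^{-2}$. Moreover $\operatorname{div}E=\theta_0-\theta_1$. Write $[g]_{il}$ for the integral of $g$ over the square of side $1/N$ centered at $z_{il}=(v_i,v_l)$. Put
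\[
 w_l=\sum_i[\theta_0]_{il},\qquad w_{il}=[2\,\partial_1E_1-\theta_0]_{il}.
\]
Since $E_2(x,y)=E_1(y,x)$, we have $w_{il}+w_{li}=-2[\theta_1]_{il}$. With $\eta_i=R_i/p-1$, the statistic
\[
 F_j=\sum_lw_l(1+\eta_l)X_l+\sum_{i\neq l}w_{il}(1+\eta_i)\eta_lX_i
\]
has order two. Its error has the orthogonal expansion
\[
 F_j-X_j=U_\emptyset+\sum_l\eta_lU_l+\sum_{i<l}\eta_i\eta_lU_{il},
\]
where $U_\emptyset=\sum_lw_l(X_l-X_j)$ and
\begin{align*}
 U_l&=2\sum_i[\partial_1E_1]_{il}X_i+\sum_i[\theta_0]_{il}(X_l-X_i)+[\theta_1]_{ll}X_l,\\
 U_{il}&=w_{il}(X_i-X_l)-2[\theta_1]_{il}X_l.
\end{align*}
Recall that $\Var\eta_i\leq1/p$ and $1/N\leq h_0$.

The $w_l$ are probability weights supported within $2h_0$ of zero, so $\Var U_\emptyset=O(1/n)$. Next, $|w_{il}|\leq CN^{-2}(h_0+|z_{il}|)^{-2}$, and therefore
\[
 p^{-2}\sum_{i<l}\Var U_{il}\leq Cn^{-2}\Big\{\int(h_0+|z|)^{-3}dz+\int\theta_1^2\Big\}=O(1/n).
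\]
Consider the contributions of the three terms of $U_l$ to $p^{-1}\sum_l\Var U_l$. The second contributes at most $C(np)^{-1}\sum_lw_l^2=O(1/n)$, since $w_l\leq Cp$. The third contributes at most $Cp^{-1}Nh_1(Nh_1)^{-4}=O(n^{-3/2})$. In the first term the coefficients sum to zero. Their $i$th partial sum is $2\int E_1(v_i+1/(2N),y)\,dy$, with the integral taken over $|y-v_l|\leq1/(2N)$. By \eqref{eq:partial} and Cauchy--Schwarz, this term contributes at most
\[
 \frac{4\gamma}n\cdot\frac1N\sum_i\int_{\mathbb R}E_1\Big(v_i+\frac1{2N},y\Big)^2dy
 \leq\frac{4\gamma}n\Big\{\int E_1^2+\frac1N\int|\partial_1(E_1^2)|\Big\}.
\]
The last term in braces is $O(1/(Nh_0))=O(1)$. By symmetry,
\[
 \int E_1^2=\frac12\int|E|^2\leq\frac1{4\pi}\log\frac{2h_1}{h_0}=\frac{\log n}{8\pi}+O(1).
\]
Combining the three terms by the triangle inequality and averaging over sites gives
\begin{equation}\label{eq:critupper}
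 \rho_2\leq\{1+o(1)\}\frac{\gamma\log n}{2\pi n}.
\end{equation}
This proves the remaining upper bound in \eqref{eq:rates}.

\paragraph{Lower bound for the constant.}
For the exponential covariance, $\|g\|_S^2=\gamma^{-1}\int(g'^2+\lambda^2g^2)$. Fix a smooth $\Phi$ with values in $[0,1]$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\ell=\log n$ and
\[
 \varphi(z)=\Phi(\log(1/|z|)/\ell),\qquad z\in\mathbb R^2.
\]
This symmetric function equals one for $|z|\leq h_0$ and vanishes for $|z|\geq h_1$. Its first and second derivatives are bounded by $C/(\ell|z|)$ and $C/(\ell|z|^2)$. It follows from \eqref{eq:norm} that $\mathcal E_0=O(n/\ell^2)$. On its support, $\varphi\leq C\ell^{-1}\log\{h_1/\max(|z|,h_0)\}$. Summing over dyadic annuli gives
\[
 \mathcal E_2\leq Cp^2N^2h_1^2/\ell^2=O(n/\ell^2).
\]
Comparing the remaining sum with an integral, as above,
\[
 \mathcal E_1\leq\frac n{(1-p)\gamma}\Big\{\int(\partial_1\varphi)^2+\frac1N\int|\partial_2\{(\partial_1\varphi)^2\}|+Ch_1^2\Big\}
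 =\frac n{(1-p)\gamma}\Big\{\frac\pi\ell\int\Phi'^2+O(\ell^{-2})\Big\}.
\]
The infimum of $\int\Phi'^2$ over admissible $\Phi$ is $2$. When $p\to0$, Proposition~\ref{prop:lower} therefore gives $\rho_2\geq\{1-o(1)\}\gamma\log n/(2\pi n)$. Together with \eqref{eq:critupper} and $\gamma=2\sigma^2\lambda$, this proves \eqref{eq:constant}.

\section{Samples of fixed size}\label{sec:fixed}
Comparisons of low-degree polynomials under the two designs are studied in general by \citet{filmus2019}. We need only the following elementary version.

\begin{proposition}\label{prop:transfer}
Let $U$ be a multilinear polynomial of degree at most $k$ in the indicators of $M$ sites, with coefficients in a Hilbert space. Let $Q(t)$ be the average of $\|U\|^2$ over subsets of size $t$, and let $B$ be binomial with parameters $M$ and $p=n/N\leq1/2$. For large $n$:
\textup{(a)} if $M=N$, then $Q(n)\leq C\,\E Q(B)$;
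\textup{(b)} if $M=N-1$ and $U$ is homogeneous of degree $k$, then $\E Q(B)\leq CQ(n)$.
\end{proposition}
\begin{proof}
The average of $R_A$ over subsets of size $t$ is $\binom t{|A|}/\binom M{|A|}$. So $Q$ is a polynomial of degree at most $2k$, nonnegative on $\{0,\dots,M\}$.

For (a), the variance of $B$ lies between $n/2$ and $n$. By the central limit theorem, each interval $[n+2l\sqrt n,\,n+(2l+1)\sqrt n]$, $0\leq l\leq2k$, has probability at least $c>0$. Each thus contains an integer $t_l$ with $0\leq Q(t_l)\leq\E Q(B)/c$. The Lagrange weights for evaluation at $n$ from these nodes are bounded, which proves (a).

For (b), if $|r|=t\geq n$, then $U(r)/\binom tk$ is the average of $U(r')/\binom nk$ over the subsets $r'\subset r$ of size $n$. Jensen's inequality gives $Q(t)\leq CQ(n)$ for integers $t\in[n,3n/2]$. Interpolation at the nodes $n+l\lfloor n/(4k)\rfloor$, $0\leq l\leq2k$, gives $Q(t)\leq C(1+t/n)^{2k}Q(n)$ for all $t\geq0$. Finally, $\E(1+B/n)^{2k}$ is bounded.
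\end{proof}

The quantity $\E Q(B)$ is the mean square of $U$ under independent sampling. Applying (a) to each $X_j-F_j$ transfers all the upper rates to simple random sampling.

For the lower rates, fix $j$ and condition on $j\notin R$. The sample is then uniform among the subsets of size $n$ of the other $M=N-1$ sites. By the proof of Theorem~\ref{thm:char}, a predictor with identified risk has $a_{R,j}=\sum_{|A|=k}R_Ag_A(X_A)$. As in Proposition~\ref{prop:lower}, we may take each $g_A$ linear. Define
\[
 U=X_j\binom nk^{-1}\sum_{|A|=k}R_A-\sum_{|A|=k}R_Ag_A(X_A),
\]
with all sets omitting $j$. This homogeneous polynomial equals the prediction error on samples of size $n$. By (b), its mean square under independent sampling is at most $Ce_j$.

Expand $U=\sum_A\eta_AU_A(X)$ and form the alternating sum in \eqref{eq:alternate}. The second part of $U$ contributes zero, by the same cancellation as before. The first part contributes
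\begin{equation}\label{eq:slice}
 p^k\binom nk^{-1}\sum_{|A|\leq k}(-1)^{|A|}\binom{M-|A|}{k-|A|}\varphi_A(j).
\end{equation}
Each test function in the proof of Theorem~\ref{thm:rate} is a sum of $J\geq1$ tensor powers $f_{h_t}^{\otimes k}$, with $\sum_th_t^d\leq Cm_*/n=o(1)$. The empty set contributes $\{1+o(1)\}J$ to \eqref{eq:slice}. The sets of size $l\geq1$ contribute at most
\[
 CN^{-l}\sum_t\Big(\sum_i|f_{h_t}(v_i)|\Big)^l\leq C\sum_th_t^{dl}=o(1)
\]
in absolute value. Cauchy--Schwarz now gives $J^2\leq Ce_j\,\mathcal E(\varphi)$, and the energy bounds of the main text yield the same lower rates. This completes the proof of Theorem~\ref{thm:rate}.
\end{document}
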